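# *DAD* Problems, Dyson's Singularity, and Scaling Random Matrices with Independent Columns

Claude

*Autonomous unpublished manuscript*

Let $M=A+X$ be a random $n\times n$ matrix with independent columns, arbitrary mean $A$, and arbitrary column covariances. Assume that $\det M$ is not almost surely zero and that the columns satisfy a uniform small ball condition, as log-concave columns do. Call $TMD$, with $D$ positive diagonal and $T$ invertible, an admissible scaling if $\mathbb E(TXD)(TXD)^*\leqslant I$. We ask how small such a scaling can make $\Lambda_\eta=\sum_k\log(1+\eta^2/s_k^2)$, where the $s_k$ are its singular values. For each small $\eta$ we find a nonrandom admissible scaling with

$$\mathbb E\Lambda_\eta\leqslant Cn\,\frac{\log\log(1/\eta)}{\log(1/\eta)},$$

where $C$ depends only on the small ball constants. Dyson's disordered chain shows that at most the double logarithm can be removed. If the scaling may depend on the sample, the bound becomes $n$ times a power of $\eta$. For complex Gaussian columns it is $Cn\eta\sqrt{\log(1/\eta)}$, and at most the square root can be removed. When the entries are independent, $T$ can be taken diagonal. As corollaries we obtain a Wegner estimate at zero energy for random hopping operators with bounded densities in every dimension, and a deterministic equivalent for the eigenvalues of normalized matrices whose columns also have small covariances and concentrated quadratic forms.

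## 1. Introduction

Let $V$ be a nonnegative $n\times n$ matrix. In its oldest form the *DAD* problem asks for positive diagonal matrices $D_1$ and $D_2$ which make $D_1VD_2$ doubly stochastic. The answer depends only on the positions of the zeros of $V$ [23]. Nussbaum [19] carried this theory over to integral kernels, and showed that an evidently necessary compatibility condition is essentially sufficient. One of his motives was the behaviour of matrix problems as the dimension tends to infinity. He also pointed out how few explicit estimates are available when the kernel has zeros [19, Remarks 5.11 and 5.14].

One estimate is uniform in both the dimension and the zero pattern. Read $V$ as the array of variances of a matrix $X$ with independent centered entries, so that $\mathbb E|\det X|^2=\operatorname{per}V$. If $V$ is doubly stochastic, the van der Waerden inequality gives $\operatorname{per}V\geqslant e^{-n}$. In this weak sense, solving the *DAD* problem makes $X$ well invertible. We ask here how well invertible a random matrix can be made by scaling, when nothing is assumed about its mean, its variances, or its zeros.

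If $B$ has singular values $s_1,\dots,s_n$, let $N_\eta(B)$ be the number of them in $[0,\eta]$, and put

$$\Lambda_\eta(B)=\sum_{k=1}^n\log\Big(1+\frac{\eta^2}{s_k^2}\Big)=\log\frac{\det(BB^*+\eta^2I)}{\det BB^*}.\tag{1.1}$$

For $0<\eta<1$ we have

$$N_\eta(B)\log2\leqslant\Lambda_\eta(B),\qquad N_\eta(B)\log(1/\eta)\leqslant\Lambda_{\sqrt\eta}(B).\tag{1.2}$$

A bound for $\mathbb EN_\eta/n$ is called a Wegner estimate, after [29]. A bound for $\mathbb E\Lambda_\eta/n$ which tends to zero with $\eta$, uniformly in $n$, is stronger. It is the uniform integrability of the logarithm needed to pass from singular values to eigenvalues [8].

For independent Gaussian entries of equal variance, good bounds hold whatever the mean; see Śniady [24] and Sankar, Spielman, and Teng [22]. For matrices with zeros, the bounds of Rudelson and Zeitouni [21], Cook [9], Cook *et al.* [10], and Tikhomirov [27] depend on connectivity, density, or a lower bound for the bandwidth. Some restriction is unavoidable. Let $M$ have independent standard complex Gaussians on the diagonal, ones on the superdiagonal, and zeros elsewhere. One minor of order $n-1$ equals $1$, so $\mathbb E\Lambda_\eta(M)\geqslant\gamma n+2\log\eta$, where $\gamma$ is Euler's constant. In this example the trouble disappears after a diagonal similarity, the "imaginary gauge transformation" of Hatano and Nelson [16].

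We show that a scaling always removes the trouble, and we determine almost exactly how much it can achieve. Let $M=A+X$ have independent columns and mean $A$. We consider matrices $TMD$, with $D$ positive diagonal and $T$ invertible, in which the noise has at most unit size:

$$\mathbb E\,(TXD)(TXD)^*\leqslant I.\tag{1.3}$$

Here $T$ and $D$ are held fixed in the expectation. If the entries are independent, $T$ can be taken diagonal, and (1.3) says that the scaled variances have row sums at most one. We assume a small ball condition for linear functionals of the columns (Hypothesis 3.1), and the necessary condition that $\det M$ is not almost surely zero. Our main result, Theorem 4.3, gives for each $\eta\leqslant1/16$ a nonrandom scaling with

$$\mathbb E\Lambda_\eta(TMD)\leqslant Cn\,\omega(\eta),\qquad\omega(\eta):=\frac{\log\log(1/\eta)}{\log(1/\eta)}.\tag{1.4}$$

The constant does not depend on $n$, on $A$, or on the covariances. For the disordered chain of Dyson [12], no nonrandom scaling does better than $cn/\log(1/\eta)$ when $n$ is large. Thus, up to the double logarithm, Dyson's one-dimensional example is the worst of all these matrices.

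The answer is quite different if the scaling is chosen after the sample is seen. The bound is then $n$ times a power of $\eta$ (Theorem 3.6). For complex Gaussian columns,

$$\mathbb E\inf_{T,D}\Lambda_\eta(TMD)\leqslant Cn\,\eta\sqrt{\log(1/\eta)}.\tag{1.5}$$

Up to the square root, the worst case is now the full matrix with independent identically distributed Gaussian entries. In both results the scaling depends on $\eta$. We do not know whether the double logarithm in (1.4) or the square root in (1.5) is needed.

The paper is arranged as follows. In Section 2 we reduce the question to a *DAD* problem for positive semidefinite matrices, of the kind studied by Gurvits and Samorodnitsky [14], and prove an explicit estimate for it. The proof adapts Gurvits's induction for stable polynomials [13]. Eliminating the variables in pairs is an idea of Anari and Oveis Gharan [4]. What we need in addition is that the loss per column can be made as small as we please. In Section 3 we combine this estimate with fractional moments, in the manner of Aizenman and Molchanov [2], and with Barvinok's device of integrating one column at a time [6]. Section 4 passes from random to nonrandom scalings.

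In Section 5 we show that no scaling is needed when the law of $M$ has a transitive symmetry. This gives a Wegner estimate of order $\log\log(1/\eta)/\log^2(1/\eta)$ at zero energy for random hopping operators in any dimension, if the weights have a bounded density and finite variance. We also prove the two lower bounds there.

Section 6 treats eigenvalues. We assume in addition that $\mathbb E\operatorname{tr}MM^*=O(n)$, that the column covariances tend to zero in norm, and that quadratic forms in the columns concentrate. The eigenvalue distribution is then determined by $\mathbb E|\det(M-zI)|^2$. For centered matrices with a variance profile, this principle and the resulting circular law were established by Han and Song [15], with a weaker continuity assumption on the entries. Here the mean is arbitrary, as in the theorem of Tao and Vu [26] for equal variances, and the entries of a column may be dependent. Earlier circular laws with dependent entries, such as [1, 3], assume isotropy or a lower bound on the covariance.

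## 2. A *DAD* Theorem for a Matrix and a Family of Covariances

For $n\times n$ matrices $Q_1,\dots,Q_n$, the mixed discriminant $\mathcal D(Q_1,\dots,Q_n)$ is the coefficient of $z_1\cdots z_n$ in $\det\sum z_iQ_i$. It is symmetric and multilinear, and

$$\mathcal D(v_1v_1^*,\dots,v_nv_n^*)=|\det(v_1,\dots,v_n)|^2.$$

Consequently, if all arguments but one are fixed and positive semidefinite, then $\mathcal D$ has the form $\operatorname{tr}PQ$ in the remaining argument $Q$, with $P\geqslant0$. Also, if $M$ has independent square integrable columns $m_i$, then

$$\mathbb E|\det M|^2=\mathcal D(\mathbb Em_1m_1^*,\dots,\mathbb Em_nm_n^*).\tag{2.1}$$

In this section $B$ is a fixed complex matrix with columns $b_i$, and $\Sigma_1,\dots,\Sigma_n$ are positive semidefinite. For $r\in(0,\infty)^n$ write $R=\operatorname{diag}(r)$ and $\Sigma(r)=\sum r_i\Sigma_i$. Since $b_ib_i^*$ has rank at most one,

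$$\det\Big(\sum_iy_ib_ib_i^*+\sum_ir_i\Sigma_i\Big)=\sum_{(J,\kappa)}c_{J,\kappa}(B)\,r^\kappa\prod_{i\notin J}y_i.\tag{2.2}$$

The sum is over subsets $J$ of $\{1,\dots,n\}$ and multi-indices $\kappa$ with $|\kappa|=|J|$. The number $\kappa!\,c_{J,\kappa}$ is the mixed discriminant of the matrices $b_ib_i^*$, $i\notin J$, together with $\kappa_j$ copies of each $\Sigma_j$. In particular it is nonnegative. We write $c_J$ when $\kappa$ is the indicator $1_J$, so that $c_\emptyset=|\det B|^2$.

**Definition 2.3.** A pair $(T,D)$, with $T$ invertible and $D=R^{1/2}$, is an *admissible scaling* if $T\Sigma(r)T^*\leqslant I$.

When the $\Sigma_i$ are the covariances of the columns of $X$, this is (1.3). For invertible $B$ and $t>0$ define

$$L_B(r,t)=\log\frac{\det(BRB^*+t\Sigma(r))}{\det BRB^*}=\log\sum_{(J,\kappa)}t^{|J|}\,r^{\kappa-1_J}\,\frac{c_{J,\kappa}(B)}{c_\emptyset(B)}.\tag{2.4}$$

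**Lemma 2.5.** *The function $L_B(r,t)$ is convex in $\log r$ and is unchanged when $r$ is multiplied by a positive scalar. If $(T,R^{1/2})$ is admissible, then*

$$\Lambda_\eta(TBR^{1/2})\geqslant L_B(r,\eta^2).$$

*For the admissible choice $T=(\Sigma(r)+\delta I)^{-1/2}$, the left side decreases to the right side as $\delta\downarrow0$.*

*Proof.* The first assertion is read off from (2.4). For the others, note that

$$\Lambda_\eta(TBR^{1/2})=\log\frac{\det(BRB^*+\eta^2(T^*T)^{-1})}{\det BRB^*},$$

and that admissibility means $(T^*T)^{-1}\geqslant\Sigma(r)$. ∎

Thus $T$ may always be taken positive definite, and it may be taken diagonal if every $\Sigma_i$ is diagonal.

*Remark* 2.6. Put $Q_i=b_ib_i^*+t\Sigma_i$. The minimizers of $L_B(\cdot,t)$ are the fixed points of

$$F(r)_i=\Big[\operatorname{tr}Q_i\Big(\sum_jr_jQ_j\Big)^{-1}\Big]^{-1}.$$

This map is order-preserving and homogeneous of degree one. For diagonal $Q_i$ its fixed points solve the classical *DAD* problem, as in [19, Lemma 2.21]. We need only the value of the infimum, and not a minimizer.

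A real polynomial is *stable* if it is identically zero or has no zero at which all variables have positive imaginary part. We use three standard facts [28, Section 2]. The polynomial $\det\sum z_iQ_i$ is stable if all $Q_i\geqslant0$. Stability is preserved by partial differentiation. It is also preserved by giving a variable a real value. The operator $\partial_y+\partial_r$ then preserves stability as well: differentiate the stable polynomial $f(y+w,r+w,\dots)$ in $w$ and put $w=0$.

**Lemma 2.7.** *Let $f(y,r)=g(r)+yh(r)$ be stable with nonnegative coefficients. Then for every $\theta>0$,*

$$\inf_{r>0}\frac{f(r,\theta r)}r\leqslant e^\theta\big(h(0)+g'(0)\big).$$

*Proof.* If $g(0)=0$, let $r\downarrow0$. The quotient tends to $h(0)+\theta g'(0)$, which suffices.

Suppose $g(0)>0$, and put $\rho=g'(0)/g(0)$. The polynomial $g=f(0,\cdot)$ is stable, so its zeros are real and negative. Hence $g(r)\leqslant g(0)e^{\rho r}$ for $r\geqslant0$.

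In the upper half plane $\operatorname{Im}(h/g)\leqslant0$, since otherwise $y=-g/h$ would give a forbidden zero of $f$. Therefore $h/g$ is nonincreasing on $[0,\infty)$, and $h(r)\leqslant h(0)e^{\rho r}$. We obtain

$$\frac{f(r,\theta r)}r\leqslant\Big(\frac{g(0)}r+h(0)\Big)e^{\theta\rho r}.$$

Take $r=1/\rho$, or let $r\to\infty$ if $\rho=0$. ∎

**Theorem 2.8.** *For every matrix $B$, all positive semidefinite $\Sigma_i$, and all $\theta,\lambda>0$,*

$$\inf_r\frac{\det(BRB^*+\theta\lambda\Sigma(r))}{\det R}\leqslant e^{\theta n}\sum_J\lambda^{|J|}c_J(B)=e^{\theta n}\,\mathcal D(b_1b_1^*+\lambda\Sigma_1,\dots,b_nb_n^*+\lambda\Sigma_n).$$

*Proof.* The equality is multilinearity. Replacing $\Sigma_i$ by $\lambda\Sigma_i$, we may assume $\lambda=1$. Let $f_0(y;r)$ be the polynomial (2.2), and define

$$f_j=(\partial_{y_j}+\partial_{r_j})f_{j-1}\big|_{y_j=r_j=0},\qquad1\leqslant j\leqslant n.$$

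Each $f_j$ is stable, has nonnegative coefficients, and is affine in each remaining $y_i$. The constant $f_n$ equals $\sum_Jc_J$. Put

$$\gamma_j=\inf_{r_{j+1},\dots,r_n>0}\frac{f_j(r_{j+1},\dots,r_n;\theta r_{j+1},\dots,\theta r_n)}{r_{j+1}\cdots r_n}.$$

Fix the variables with index greater than $j$ at the values shown, and apply Lemma 2.7 to $f_{j-1}$ as a function of $(y_j,r_j)$. This gives $\gamma_{j-1}\leqslant e^\theta\gamma_j$. Hence $\gamma_0\leqslant e^{\theta n}f_n$. ∎

For $B=0$ and $\theta=1$ this is the van der Waerden inequality for mixed discriminants [13], with $e^{-n}$ in place of $n!/n^n$. Our main use of it is with $B$ invertible and $\theta$ small.

## 3. Scalings which May Depend on the Sample

The following assumption is made for the rest of the paper.

**Hypothesis 3.1.** *The columns $m_i=a_i+x_i$ of $M=A+X$ are independent random vectors in $\mathbb C^n$, with means $a_i$ and finite covariances $\Sigma_i=\mathbb Ex_ix_i^*$. There are constants $0<p<1$ and $K\geqslant1$ such that*

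$$\mathbb E|v^*x_i-w|^{-2p}\leqslant K\,(v^*\Sigma_iv)^{-p}\tag{3.2}$$

*for all $i$, all $w\in\mathbb C$, and all $v\in\mathbb C^n$ with $v^*\Sigma_iv>0$.*

The covariances may be singular, or zero. The constants are unaffected by changing $A$ or by applying linear maps to the columns.

*Remark* 3.3. Condition (3.2) holds in the following cases.

(a) The vector $x_i$ is circularly symmetric complex Gaussian. Any $p<1$ is allowed, with $K=1/(1-p)$, since the best constant is $\Gamma(1-p)$.

(b) The vector $x_i$ is log-concave. Any $p<1/2$ is allowed, with $K=K(p)$. Indeed, the real or imaginary part of $v^*x_i$ has at least half the variance, and a log-concave density of variance one is at most $1$.

(c) We have $x_i=C_i\xi_i$, where $C_i$ is a fixed matrix and $\xi_i$ has independent centered coordinates of variance one, with densities bounded by $b$ on $\mathbb R$. A linear combination with real coefficients of norm one has density at most $\sqrt2\,b$ [20]. Taking real or imaginary parts, we see that any $p<1/2$ is allowed, with $K=K(p,b)$.

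(d) As in (c), but the densities are bounded by $b$ on $\mathbb C$. A linear combination with coefficients of norm one has planar density at most $eb$ [7]. Any $p<1$ is allowed, with $K=(1+\pi eb)/(1-p)$.

Taking $C_i$ diagonal in (c) or (d) gives independent entries with arbitrary variances.

**Definition 3.4.** We say that $M$ *satisfies the compatibility condition* if $\mathbb E|\det M|^2>0$.

If this fails, every scaling of $M$ is almost surely singular. By (2.1) and Rado's theorem on independent transversals, the condition says that for every $J$ the ranges of $\mathbb Em_im_i^*$, $i\in J$, span a space of dimension at least $|J|$. For centered independent entries it is Hall's condition on the zero pattern.

Call a polynomial $c$ in the entries of $M$ and their conjugates *separately quadratic* if, as a function of any one column $m$, it has the form $\alpha+m^*Pm$ with $\alpha\geqslant0$ and $P\geqslant0$. Every $c_{J,\kappa}$ is separately quadratic. The property is preserved when a column is integrated out. We put $q=p/(1+p)$, and interpret negative powers of $0$ as $\infty$.

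**Lemma 3.5.** *Assume Hypothesis 3.1, and let $P\geqslant0$ and $\alpha\geqslant0$. Then*

(i) $\mathbb E(m_i^*Pm_i)^{-p}\leqslant K(\operatorname{tr}P\Sigma_i)^{-p}$;

(ii) $\mathbb E(\alpha+m_i^*Pm_i)^{-q}\leqslant6K\,\big(\mathbb E(\alpha+m_i^*Pm_i)\big)^{-q}$;

(iii) *if $c$ is separately quadratic and $\mathbb Ec>0$, then $c>0$ almost surely and $\log c$ is integrable.*

*Proof.* Suppose that $Y_j\geqslant0$ and $\mathbb EY_j^{-s}\leqslant C\beta_j^{-s}$, where $s>0$ and $\beta_j>0$. Convexity of $y^{-s}$, with weights proportional to $\beta_j$, gives

$$\mathbb E\Big(\sum Y_j\Big)^{-s}\leqslant C\Big(\sum\beta_j\Big)^{-s}.$$

Terms with $\beta_j=0$ may be discarded. It therefore suffices to prove (i) and (ii) for $P=vv^*$ and $\alpha=0$. Then (i) is (3.2).

For (ii), let $\zeta=v^*m_i$ have mean $\mu$ and variance $\sigma^2$. We may assume $\sigma>0$. If $|\mu|\leqslant\sigma$, then $\mathbb E|\zeta|^{-2q}\leqslant K\sigma^{-2q}$ by (3.2).

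If $|\mu|>\sigma$, the event $|\zeta-\mu|>|\mu|/2$ has probability at most $4\sigma^2/|\mu|^2$. Apply Hölder's inequality on this event, noting that $1-q/p=q\leqslant1/2$:

$$\mathbb E|\zeta|^{-2q}\leqslant(|\mu|/2)^{-2q}+(K\sigma^{-2p})^{q/p}\big(4\sigma^2/|\mu|^2\big)^q\leqslant4K|\mu|^{-2q}.$$

Since $\mathbb E|\zeta|^2\leqslant2\max(\sigma,|\mu|)^2$, (ii) follows in both cases.

Applying (ii) to each column in turn gives $\mathbb Ec^{-q}\leqslant(6K)^n(\mathbb Ec)^{-q}$. Together with $\mathbb Ec<\infty$, this proves (iii). ∎

In particular, the compatibility condition implies that $M$ is almost surely invertible.

**Theorem 3.6.** *Assume Hypothesis 3.1 and the compatibility condition. Let $\Lambda^*_\eta$ be the infimum of $\Lambda_\eta(TMD)$ over all admissible scalings. If $\theta,\lambda>0$ and $\theta\lambda=\eta^2$, then*

$$\mathbb E\Lambda_\eta^*\leqslant\frac1p\log\mathbb Ee^{p\Lambda^*_\eta}\leqslant n\Big(\theta+\frac Kp\lambda^p\Big).\tag{3.7}$$

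*In particular, $\mathbb E\Lambda^*_\eta\leqslant(1+K/p)\,n\,\eta^{2p/(1+p)}$ for all $\eta>0$.*

*Proof.* By Lemma 2.5, $\Lambda^*_\eta=\inf_rL_M(r,\eta^2)$. This is measurable, since rational $r$ suffice. Theorem 2.8 and the subadditivity of $y^p$ give

$$e^{p\Lambda^*_\eta}\leqslant e^{p\theta n}\sum_J\lambda^{p|J|}\Big(\frac{c_J(M)}{c_\emptyset(M)}\Big)^p.$$

If $i\notin J'$, there is a matrix $P\geqslant0$, depending only on the columns outside $J'\cup\{i\}$, with

$$c_{J'}=m_i^*Pm_i,\qquad c_{J'\cup\{i\}}=\operatorname{tr}P\Sigma_i.$$

By Lemma 3.5(i), the integral of $c_{J'}^{-p}$ over $m_i$ is at most $Kc_{J'\cup\{i\}}^{-p}$. Integrating $c_\emptyset^{-p}$ over the columns in $J$, one after another, therefore gives at most $K^{|J|}c_J^{-p}$. Since $c_J$ does not depend on these columns, $\mathbb E(c_J/c_\emptyset)^p\leqslant K^{|J|}$. Thus

$$\mathbb Ee^{p\Lambda^*_\eta}\leqslant e^{p\theta n}(1+K\lambda^p)^n.$$

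With Jensen's inequality this proves (3.7). For the last assertion take $\lambda=\eta^{2/(1+p)}$ and $\theta=\lambda^p$. ∎

In cases (b) and (c) of Remark 3.3 we obtain every exponent below $2/3$. In cases (a) and (d) the estimate is almost linear.

**Corollary 3.8.** *Assume the compatibility condition, and that Hypothesis 3.1 holds for every $p\in[1/2,1)$ with $K=K_0/(1-p)$. Then for $0<\eta\leqslant1/16$,*

$$\mathbb E\Lambda^*_\eta\leqslant(1+7K_0)\,n\,\eta\sqrt{\log(1/\eta)}.$$

*With probability at least $1-2(1+7K_0)n\eta\sqrt{\log(1/\eta)}$, some admissible scaling of $M$ has all its singular values greater than $\eta$.*

*Proof.* Put $\ell=\log(1/\eta)>2$. In (3.7) take $p=1-1/\ell$, $\theta=\eta\sqrt\ell$, and $\lambda=\eta/\sqrt\ell$. Then $\lambda^p=e\,\ell^{1/(2\ell)}\lambda\leqslant\frac72\lambda$ and $K/p\leqslant2K_0\ell$. This gives the first assertion. The second follows from (1.2) and Markov's inequality. ∎

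Thus every compatible complex Gaussian matrix with independent columns can be scaled, with probability at least $0.99$, to have least singular value at least $c/(n\sqrt{\log(n+1)})$. For independent entries of variance $1/n$ and mean zero, the true order is $1/n$.

*Remark* 3.9. Independence of the columns cannot simply be omitted. Let $X$ be a real skew-symmetric $3\times3$ matrix with independent standard Gaussians above the diagonal, and let $M=X+\varepsilon I$. Each column satisfies (3.2), and

$$\det\Sigma(r)=(r_1+r_2)(r_1+r_3)(r_2+r_3)\geqslant8\det R.$$

Hence $\Lambda^*_\eta\geqslant\log(8\eta^6/|\det M|^2)$, which tends to infinity as $\varepsilon\to0$.

## 4. Scalings which Depend Only on the Law

The vector $r$ of Section 3 is random and may be very far from constant. We do not try to estimate it. Instead we replace the coefficients in (2.4) by their geometric means, which changes $L_M$ in a controlled way for all $r$ at once. In this section constants depend only on $p$ and $K$.

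**Lemma 4.1.** *Assume Hypothesis 3.1. There is a constant $C_0$ such that, for every separately quadratic $c$ with $\mathbb Ec>0$,*

$$\mathbb E\exp\big(s(\log c-\mathbb E\log c)\big)\leqslant e^{C_0s^2n}\qquad\text{for }|s|\leqslant q/2.$$

*In particular, the variance of $\log c$ is at most $2C_0n$.*

*Proof.* Let $\mathbb E_k$ denote integration over $m_k$ alone, and put $W=\log(c/\mathbb E_kc)$. Then $\mathbb E_ke^W=1$, and $\mathbb E_ke^{-qW}\leqslant6K$ by Lemma 3.5(ii). Hence $\mathbb E_ke^{q|W|}\leqslant1+6K$. By Jensen's inequality the centered variable

$$W_k=W-\mathbb E_kW=\log c-\mathbb E_k\log c$$

satisfies $\mathbb E_ke^{q|W_k|}\leqslant(1+6K)^2$. The inequality $e^y\leqslant1+y+y^2e^{|y|}$ now gives $\mathbb E_ke^{sW_k}\leqslant e^{C_0s^2}$ for $|s|\leqslant q/2$.

Let $\mathcal F_k$ be generated by the first $k$ columns. By independence, the martingale differences of $\log c$ are $d_k=\mathbb E(W_k\mid\mathcal F_k)$. Jensen's inequality gives $\mathbb E(e^{sd_k}\mid\mathcal F_{k-1})\leqslant e^{C_0s^2}$. Iterating proves the first assertion, and letting $s\to0$ proves the second. ∎

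**Lemma 4.2.** *Assume Hypothesis 3.1 and the compatibility condition. There are constants $h_0$ and $C_1$ such that for all $h\geqslant h_0$ and $t>0$,*

$$\inf_r\mathbb EL_M(r,t)\leqslant\mathbb E\inf_rL_M(r,e^{2h}t)+C_1n\,\frac{\log h}h.$$

*Proof.* Discard the pairs $(J,\kappa)$ for which $c_{J,\kappa}(M)=0$ almost surely. For the others, Lemma 3.5(iii) allows us to write

$$\log\frac{c_{J,\kappa}(M)}{c_\emptyset(M)}=\mu_{J,\kappa}+Y_{J,\kappa},$$

with $\mu_{J,\kappa}$ constant and $\mathbb EY_{J,\kappa}=0$. Define

$$\bar L(r,t)=\log\sum_{(J,\kappa)}t^{|J|}r^{\kappa-1_J}e^{\mu_{J,\kappa}},\qquad Z=\max_{(J,\kappa)}\big(|Y_{J,\kappa}|-h|J|\big).$$

Comparing the sums term by term, we find that almost surely, for every $r$,

$$L_M(r,t)\leqslant\bar L(r,e^ht)+Z,\qquad\bar L(r,e^ht)\leqslant L_M(r,e^{2h}t)+Z.$$

In the first inequality take the expectation and then the infimum. In the second take the infimum and then the expectation. Since $\bar L$ is not random, we get

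$$\inf_r\mathbb EL_M(r,t)\leqslant\mathbb E\inf_rL_M(r,e^{2h}t)+2\,\mathbb EZ.$$

It remains to bound $\mathbb EZ$. Put $s=4(\log h)/h$ and $y=e^{-sh/2}=h^{-2}$. Choose $h_0\geqslant3$ so that $s\leqslant q/4$ for $h\geqslant h_0$. Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\mathbb Ee^{s|Y_{J,\kappa}|}\leqslant2e^{4C_0s^2n}.$$

Because $|\kappa|=|J|$, we also have

$$\sum_{(J,\kappa)}e^{-sh|J|}=\sum_{(J,\kappa)}y^{|J|+|\kappa|}\leqslant\Big(\frac{1+y}{1-y}\Big)^n\leqslant e^{3ny}.$$

The term with $J=\emptyset$ has $Y_{J,\kappa}=0$. Treating it separately, we obtain

$$\mathbb Ee^{sZ}\leqslant1+2e^{4C_0s^2n}(e^{3ny}-1)\leqslant e^{4C_0s^2n+6ny}.$$

Therefore $\mathbb EZ\leqslant n(4C_0s+6y/s)$, which is at most a constant times $n(\log h)/h$. ∎

We can now prove the main result. Recall the function $\omega$ from (1.4).

**Theorem 4.3.** *Assume Hypothesis 3.1 and the compatibility condition. For every $0<\eta\leqslant1/16$ there is a nonrandom admissible scaling $(T,D)$, with $T$ positive definite, such that*

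$$\mathbb E\Lambda_\eta(TMD)\leqslant Cn\,\omega(\eta).$$

*The constant $C$ depends only on $p$ and $K$. If every $\Sigma_i$ is diagonal, $T$ can be taken diagonal.*

*Proof.* First let $\eta\leqslant\eta_0:=e^{-2h_0}$. Apply Lemma 4.2 with $t=\eta^2$ and $h=\frac12\log(1/\eta)$, so that $e^{2h}t=\eta$. By Theorem 3.6,

$$\inf_r\mathbb EL_M(r,\eta^2)\leqslant(1+K/p)\,n\,\eta^{p/(1+p)}+C_1n\,\frac{\log h}h\leqslant C_2n\,\omega(\eta).$$

Choose $r$ with $\mathbb EL_M(r,\eta^2)<2C_2n\omega(\eta)$. Take $D=R^{1/2}$ and $T=(\Sigma(r)+\delta I)^{-1/2}$. The variable $\Lambda_\eta(TMD)$ is integrable by Lemma 3.5(iii). Lemma 2.5 and dominated convergence give the assertion for small $\delta$.

For $\eta_0<\eta\leqslant1/16$, use the scaling found for $\eta_0$ and the inequality $\Lambda_\eta\leqslant\Lambda_{\eta_0}+2n\log(\eta/\eta_0)$. On this interval $\omega$ is bounded below by a positive constant. ∎

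*Remark* 4.4. After increasing $C$, one can also require $\mathbb E(TXD)^*(TXD)\leqslant I$. For independent entries the scaled variances then form a doubly substochastic matrix.

To see this, let $\tau_i$ be the expected squared length of the $i$th column of $TXD$, so that $\sum\tau_i\leqslant n$. Let $G$ be diagonal with entries $\max(1,\eta\tau_i)^{-1/2}$, and put $D'=\sqrt\eta\,DG$. The pair $(T,D')$ satisfies both normalizations. Since $G\leqslant I$,

$$\Lambda_{\eta^{3/2}}(TMD')=\Lambda_\eta(TMDG)\leqslant\Lambda_\eta(TMD)-2\log\det G\leqslant\Lambda_\eta(TM D)+\eta n.$$

Finally, $\omega(\eta^{3/2})$ is comparable with $\omega(\eta)$. The values between $1/64$ and $1/16$ are handled as at the end of the last proof.

## 5. Homogeneous Matrices and Sharpness of the Estimates

**Definition 5.1.** We call $M$ *homogeneous* if there is a transitive group $\Gamma$ of permutations of $\{1,\dots,n\}$ with the following property. For each $\pi\in\Gamma$ there is a unitary matrix $W$ such that $(Wm_{\pi(1)},\dots,Wm_{\pi(n)})$ has the same law as $M$.

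**Theorem 5.2.** *Assume Hypothesis 3.1. Suppose that $M$ is homogeneous and that $\mathbb EXX^*\geqslant\sigma^2I$ with $\sigma>0$. Then $M$ satisfies the compatibility condition, and $\mathbb EL_M(r,t)$ is minimized at $r=\mathbf 1=(1,\dots,1)$. For $0<\eta\leqslant1/16$,*

$$\mathbb E\Lambda_{\sigma\eta}(M)\leqslant Cn\,\frac{\log\log(1/\eta)}{\log(1/\eta)},\qquad\mathbb EN_{\sigma\eta}(M)\leqslant Cn\,\frac{\log\log(1/\eta)}{\log^2(1/\eta)},$$

*where $C$ depends only on $p$ and $K$.*

*Proof.* Suppose a function of $r$ is convex in $\log r$ and is invariant under $\Gamma$ and under positive scalars. Averaging $\log r$ over $\Gamma$ shows that it is minimized at $\mathbf 1$.

In the notation of Definition 5.1 we have $W\Sigma_{\pi(i)}W^*=\Sigma_i$. The observation therefore applies to $\log(\det\Sigma(r)/\det R)$. By (2.1), and by Theorem 2.8 with $B=0$,

$$\mathbb E|\det M|^2\geqslant\mathcal D(\Sigma_1,\dots,\Sigma_n)\geqslant e^{-n}\det\Sigma(\mathbf 1)>0.$$

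The observation also applies to $\mathbb EL_M(r,t)$. Since $\Sigma(\mathbf 1)\geqslant\sigma^2I$, we have $\Lambda_{\sigma\eta}(M)\leqslant L_M(\mathbf 1,\eta^2)$. The first estimate now follows from Theorem 4.3. The second follows from (1.2) if $\eta\leqslant1/256$, and from $N_{\sigma\eta}\leqslant n$ otherwise. ∎

The theorem applies, for example, to any translation invariant matrix on a finite group plus an independent identically distributed diagonal potential with bounded density and finite variance. The matrix need not be normal, and the bound is uniform under subtraction of $zI$. Here is a selfadjoint consequence.

**Corollary 5.3.** *Let $H$ be the weighted adjacency matrix of the torus $(\mathbb Z/2m\mathbb Z)^d$, $m\geqslant2$. Suppose the edge weights are independent identically distributed real variables with variance one, any mean, and density bounded by $b$. For $0<\eta\leqslant1/16$, the expected proportion of the eigenvalues of $H$ in $[-\eta,\eta]$ is at most*

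$$C(b)\,\frac{\log\log(1/\eta)}{\log^2(1/\eta)},$$

*uniformly in $m$ and $d$.*

*Proof.* The torus is bipartite, so the eigenvalues of $H$ are $\pm s_k(M)$, where $M$ is the block joining odd sites to even sites. The entries of $M$ are independent, and Remark 3.3(c) applies. Translations by even vectors make $M$ homogeneous, and $\mathbb EXX^*=2dI$. ∎

Wegner estimates for random hopping at nonzero energies are given by Klopp and Nakamura [17]. At zero energy, general arguments of the kind used by Craig and Simon [11] give order $1/\log(1/\eta)$. We know of no better earlier bound in this generality when $d\geqslant2$.

For $d=1$ the order $1/\log^2(1/\eta)$ is Dyson's singularity [12]; precise asymptotics are due to Kotowski and Virág [18]. We include the standard short argument for the lower bound, and deduce that no nonrandom scaling removes the singularity.

**Proposition 5.4.** *Let $m_i=\xi_ie_i+\xi_i'e_{i+1}$, with indices modulo $n$, where the $\xi_i$ and $\xi_i'$ are independent centered Gaussians of variance $1/2$, all real or all circularly symmetric complex. There are constants $c,C>0$ such that, for all small $\eta$ and all $n\geqslant C\log^2(1/\eta)$,*

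$$\mathbb EN_\eta(M)\geqslant\frac{cn}{\log^2(1/\eta)},\qquad\mathbb E\Lambda_\eta(TMD)\geqslant\frac{cn}{\log(1/\eta)}$$

*for every nonrandom admissible scaling $(T,D)$.*

*Proof.* Put $\ell=\lceil\log^2(1/\eta)\rceil$. Define $v$, supported in $[-\ell,\ell]$, by $v_0=1$ and

$$\xi_jv_j+\xi'_{j-1}v_{j-1}=0,\qquad-\ell<j\leqslant\ell.$$

Then $Mv=\xi_{-\ell}v_{-\ell}e_{-\ell}+\xi_\ell'v_\ell e_{\ell+1}$.

The variables $\log|\xi_{-\ell}v_{-\ell}|$ and $\log|\xi_\ell'v_\ell|$ are independent. Apart from one term, each is a sum of $\ell$ independent copies of $\log|\xi_0/\xi_0'|$. By the central limit theorem, both are at most $-\sqrt\ell-1$ with probability bounded away from zero. On this event $|Mv|\leqslant\eta|v|$.

Repeat the construction on $\lfloor n/(2\ell+2)\rfloor$ translates of the interval, with spacing $2\ell+2$. The vectors have disjoint supports, and so do their images. The minimax principle gives the first inequality.

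Since $\Sigma(\mathbf 1)=I$, Lemma 2.5 and Theorem 5.2 give

$$\mathbb E\Lambda_\eta(TMD)\geqslant\mathbb E\Lambda_\eta(M)\geqslant2\log(1/\eta)\,\mathbb EN_{\eta^2}(M).$$

The second inequality follows from the first. ∎

For the complex chain, Corollary 3.8 gives an almost linear bound. The gap between (1.4) and (1.5) is therefore real. We next show that the power of $\eta$ in (1.5) cannot be increased.

**Proposition 5.5.** *Let $M$ have independent circularly symmetric complex Gaussian entries of variance $1/n$. There is a constant $c>0$ such that, for each fixed $\eta\in(0,1)$, the following holds with probability tending to one as $n\to\infty$. Every admissible scaling satisfies $N_\eta(TMD)\geqslant\lfloor c\eta n\rfloor$.*

*Proof.* For fixed $0<\beta\leqslant1/2$, let $E$ be spanned by the right singular vectors belonging to the $\lfloor\beta n\rfloor$ smallest singular values. By the quarter-circle law [8], $|Mv|\leqslant2\beta|v|$ on $E$ with probability tending to one.

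The subspace $E$ is uniformly distributed. By Kashin's theorem [25], there is an absolute constant $c_0\in(0,1]$ such that $\|v\|_1\geqslant c_0\sqrt n\,|v|$ on $E$, again with probability tending to one.

Let $(T,R^{1/2})$ be admissible, and put $\bar r=n^{-1}\sum r_i$. Then $\bar r\|T\|^2\leqslant1$. For $v\in E$ and $u=R^{-1/2}v$, the Cauchy–Schwarz inequality gives $\|v\|_1\leqslant\sqrt{n\bar r}\,|u|$. Thus

$$|TMR^{1/2}u|\leqslant2\beta\,\bar r^{-1/2}|v|\leqslant(2\beta/c_0)|u|.$$

Take $\beta=c_0\eta/2$. ∎

## 6. Limiting Behaviour of Eigenvalues as the Dimension Approaches Infinity

A nonrandom scaling multiplies the determinant by a constant, so it does not change $\log\mathbb E|\det M|^2-\mathbb E\log|\det M|^2$. For this reason Theorem 4.3 gives information about $M$ itself, even without symmetry. We need one further assumption.

**Hypothesis 6.1.** *There is a function $\chi$, with $\chi(\delta)\to0$ as $\delta\to0$, such that for every $i$,*

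$$\mathbb E|x_i^*Px_i-\operatorname{tr}P\Sigma_i|\leqslant\chi(\delta)\,(1+\operatorname{tr}P\Sigma_i)$$

*whenever $P\geqslant0$ and $\|P^{1/2}\Sigma_iP^{1/2}\|\leqslant\delta$.*

This too is preserved by applying linear maps to the columns. It holds if $x_i=C_i\xi_i$, where $\xi_i$ has independent centered coordinates with variance one and uniformly bounded fourth moments. Indeed, the variance of $x_i^*Px_i$ is then at most a constant times $\operatorname{tr}(P\Sigma_iP\Sigma_i)\leqslant\delta\operatorname{tr}P\Sigma_i$.

**Lemma 6.2.** *Assume Hypotheses 3.1 and 6.1. There is a function $\rho$, depending only on $p$, $K$, and $\chi$, with $\rho(\delta)\to0$ as $\delta\to0$, for which the following holds. If $t>0$ and $\|\Sigma_i\|\leqslant\delta t$ for all $i$, then*

$$\log\mathbb E\det(MM^*+tI)\leqslant\mathbb E\log\det(MM^*+tI)+n\rho(\delta).$$

*Proof.* Let $Z_k=\mathbb E(\det(MM^*+tI)\mid\mathcal F_k)$ and $Y_k=Z_k/Z_{k-1}$. We must bound $-\sum_k\mathbb E\log Y_k$.

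With $G=tI+\sum_{i\neq k}m_im_i^*$ we have

$$\det(MM^*+tI)=(\det G)(1+m_k^*G^{-1}m_k).$$

Integrating over the later columns gives $Z_k=\alpha(1+m_k^*Pm_k)$, where $\alpha>0$ and $0\leqslant P\leqslant t^{-1}I$ are $\mathcal F_{k-1}$-measurable. Hence

$$Y_k-1=\frac{2\operatorname{Re}a_k^*Px_k+(x_k^*Px_k-\operatorname{tr}P\Sigma_k)}{1+a_k^*Pa_k+\operatorname{tr}P\Sigma_k}.$$

Now $\|P^{1/2}\Sigma_kP^{1/2}\|\leqslant\delta$, so $\mathbb E_k|a_k^*Px_k|^2\leqslant\delta\,a_k^*Pa_k$. It follows that

$$\mathbb E|Y_k-1|\leqslant\beta:=\sqrt\delta+\chi(\delta).$$

Where $Y_k\geqslant1/2$ we have $-\log Y_k\leqslant2|Y_k-1|$. The complementary event has probability at most $2\beta$, and $\mathbb EY_k^{-q}\leqslant6K$ by Lemma 3.5(ii). The Cauchy–Schwarz inequality gives $-\mathbb E\log Y_k\leqslant2\beta+C\sqrt\beta$. ∎

For a sequence of $n\times n$ matrices $M_n$, let $\mu_n$ be the empirical distribution of the eigenvalues, and define

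$$U_n(z)=\frac1{2n}\log\mathbb E|\det(M_n-zI)|^2,\qquad\nu_n=\frac1{2\pi}\Delta U_n.$$

By (2.1), $U_n$ depends only on the means and covariances of the columns. The expectation is a finite sum of squared moduli of polynomials in $z$, and it is asymptotic to $|z|^{2n}$. So $U_n$ is subharmonic, it is finite off a finite set, and $\nu_n$ is a probability measure.

**Theorem 6.3.** *Let the matrices $M_n$ satisfy Hypotheses 3.1 and 6.1 with the same $p$, $K$, and $\chi$. Suppose that $\mathbb E\operatorname{tr}M_nM_n^*\leqslant K_1n$ and that $\delta_n:=\max_i\|\Sigma_i\|\to0$. Then for every compact $\Omega\subset\mathbb C$,*

$$\mathbb E\int_\Omega\Big|\frac1n\log|\det(M_n-zI)|-U_n(z)\Big|\,d^2z\longrightarrow0.$$

*Consequently $\int\varphi\,d\mu_n-\int\varphi\,d\nu_n\to0$ in probability for every continuous $\varphi$ of compact support.*

*Proof.* Fix $\eta\in(0,1/16]$, $\tau\in(0,1)$, and a point $z$ with $U_n(z)>-\infty$. Write $M=M_n-zI$ and $u_n(z)=n^{-1}\mathbb E\log|\det M|$. By Jensen's inequality, $u_n\leqslant U_n$. Let $(T,D)$ be given by Theorem 4.3, with $D=\operatorname{diag}(d_i)$, and put

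$$\psi(s)=\mathbb E\log\det(MD^{2s}M^*+\eta^2T^{-2s})-\log\det D^{2s}.$$

Diagonalize $T$ and apply the Cauchy–Binet formula. The determinant becomes a sum of exponentials in $s$ with nonnegative coefficients, so $\psi$ is convex. Theorem 4.3 and the arithmetic-geometric mean inequality give

$$\psi(1)\leqslant2nu_n(z)+Cn\omega(\eta),\qquad\psi(0)\leqslant n\log(1+2K_1+2|z|^2).$$

Consider $B=T^\tau MD^\tau$. Admissibility gives $\|d_iT\Sigma_i^{1/2}\|\leqslant1$, and Hölder's inequality gives $|T^\tau v|\leqslant|Tv|^\tau|v|^{1-\tau}$. The covariance of the $i$th column of $B$ therefore has norm

$$\|d_i^\tau T^\tau\Sigma_i^{1/2}\|^2\leqslant\delta_n^{1-\tau}.$$

Apply Lemma 6.2 to $B$, use $|\det B|^2\leqslant\det(BB^*+\eta^2I)$, and cancel $\log|\det T^\tau D^\tau|^2$. We obtain

$$2nU_n(z)\leqslant\psi(\tau)+n\rho(\delta_n^{1-\tau}\eta^{-2}).$$

By convexity of $\psi$,

$$0\leqslant2(U_n-u_n)\leqslant C\omega(\eta)+(1-\tau)\big(2|u_n|+\log(1+2K_1+2|z|^2)\big)+\rho(\delta_n^{1-\tau}\eta^{-2}).\tag{6.4}$$

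For any $\lambda\in\mathbb C$ we have $\int_\Omega\big|\log|z-\lambda|\big|\,d^2z\leqslant C_\Omega(1+|\lambda|^2)$. Schur's inequality gives $\mathbb E\int|\lambda|^2\,d\mu_n\leqslant K_1$. Hence $\int_\Omega|u_n|$ is bounded in $n$. Integrate (6.4) over $\Omega$, let $n\to\infty$, and then let $\tau\uparrow1$ and $\eta\downarrow0$. This gives

$$\int_\Omega(U_n-u_n)\,d^2z\longrightarrow0.\tag{6.5}$$

By Lemma 4.1, the variance of $n^{-1}\log|\det(M_n-zI)|$ is $O(1/n)$, uniformly over the points with $U_n(z)>-\infty$. This proves the first assertion. The second follows by applying the Laplacian for smooth $\varphi$, and by uniform approximation in general. ∎

When the covariances already solve their *DAD* problem, the limit can be identified.

**Corollary 6.6.** *Let the centered matrices $X_n$ satisfy Hypotheses 3.1 and 6.1 with the same $p$, $K$, and $\chi$. Suppose that*

$$\mathbb EX_nX_n^*=\mathbb EX_n^*X_n=I,\qquad\max_i\|\Sigma_i\|\to0.$$

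*Then the empirical eigenvalue distribution of $X_n$ converges weakly, in probability, to the uniform distribution on the unit disc.*

*Proof.* Let $U(z)=\frac12(|z|^2-1)$ for $|z|<1$ and $U(z)=\log|z|$ otherwise. This is the logarithmic potential of the uniform distribution on the disc.

We have $\sum\Sigma_i=I$ and $\operatorname{tr}\Sigma_i=1$. The function $\log\det(|z|^2R+\theta\Sigma(r))-\log\det R$ therefore has a critical point at $\mathbf 1$, and it is convex in $\log r$. Theorem 2.8, with $B=-zI$ and $\lambda=1$, gives

$$2U_n(z)\geqslant\log(|z|^2+\theta)-\theta.$$

Maximizing over $\theta>0$ shows that $U_n\geqslant U$.

For the opposite bound we may take the columns to be circularly symmetric complex Gaussians, since $U_n$ depends only on the covariances. We use the moment comparison of Bandeira, Boedihardjo, and van Handel [5], which is as follows. Let $H=H_0+\sum g_kH_k$, with Hermitian coefficients and independent standard real Gaussians $g_k$. Let $H_{\rm free}$ be obtained by replacing the $g_k$ with free semicircular variables. Put $\sigma^2=\|\sum_{k\geqslant1}H_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Then the normalized $L^{2j}$ norms of $H$ and $H_{\rm free}$ differ by at most $C_j(\sigma v)^{1/2}$, where $C_j$ depends only on the integer $j$.

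Apply this to the Hermitian matrix with off-diagonal blocks $X_n-zI$ and $(X_n-zI)^*$. Here $\sigma=1$ and $v\to0$. On $2\times2$ block matrices with scalar blocks, the covariance map exchanges the diagonal blocks and annihilates the others. So the moments of $H_{\rm free}$ are the same as when every $\Sigma_i=I/n$.

The expected singular value distribution of $X_n-zI$ therefore converges, with all its moments, to the same compactly supported measure $\vartheta_z$ as in the classical circular law. It is known that $\int\log s\,d\vartheta_z(s)=U(z)$ [8]. Using $\log s\leqslant\frac12\log(s^2+t)$ and letting $t\downarrow0$, we find that $\limsup u_n(z)\leqslant U(z)$.

The functions $u_n$ are bounded above on compact sets, uniformly in $n$. Fatou's lemma, (6.5), and the inequality $U_n\geqslant U$ now show that $U_n\to U$ in $L^1_{\rm loc}$. Theorem 6.3 completes the proof. ∎
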